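# A Short Convergence Proof for a Hybrid Conjugate Gradient Projection Method for Lipschitz Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Fang, Wang, and Ding for their hybrid conjugate gradient projection method. The assumptions are theirs: the mapping is monotone and Lipschitz continuous on $\mathbb{R}^n$ and has a zero in a given closed convex set. One estimate on the search direction shows that, whenever the residual exceeds a fixed level, the projection step lowers the squared distance to a solution by a fixed amount. Hence the residuals tend to zero along any infinite run. The proof needs no trust region bound, no boundedness of any sequence, no analysis of rejected steps, and no compactness.

## 1. Introduction

This paper concerns the problem

$$H(t)=0,\qquad t\in\mathscr C, \tag{1}$$

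in which the set $\mathscr C\subseteq\mathbb R^n$ is nonempty, closed, and convex, and $H:\mathbb R^n\to\mathbb R^n$ is monotone:

$$(H(x)-H(y))^T(x-y)\ge 0\qquad\text{for all }x,y\in\mathbb R^n. \tag{2}$$

Solodov and Svaiter [1] solved monotone equations by projecting each iterate onto a hyperplane that separates it from the solutions. Fang, Wang, and Ding [2] combined this projection with a hybrid conjugate gradient direction and an adaptive line search taken from [3, 4]. Their main result [2, Theorem 1] is that the iterates satisfy $\liminf_{k\to\infty}\|H(t_k)\|=0$, provided that $H$ is Lipschitz continuous and (1) is solvable. The proof uses three lemmas, followed by a contradiction at cluster points of the iterates and directions.

General analyses of such methods were given by Gonçalves and Menezes [5] and by Ou and Li [6]. Jin et al. [7] treat directions that satisfy a sufficient descent condition and a trust region bound. They show that the sequences involved are bounded and that the steps tend to zero, and then pass to the limit in a rejected line search test. This argument needs only continuity in place of Lipschitz continuity. For Lipschitz mappings there is a shorter standard argument, which estimates the rejected test directly; Hamiss et al. [8, Lemmas 7–9 and Theorem 2] give a recent version. Kimiaei et al. [9] obtain residual complexity bounds for unconstrained problems, with rescaled directions and a different line search.

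Here we prove the theorem of [2] for the full range of its parameters, with $\lim$ in place of $\liminf$ and with an explicit iteration bound. The contribution is the proof, since convergence itself can also be deduced from the general theory (see [7, Theorem 2.1]). We keep the projection inequality of [1] and the usual telescoping sum. The other intermediate results of the standard arguments are replaced by one short lemma and a direct estimate.

Section 2 explains the idea and states the algorithm. Section 3 contains the proof and compares it with the earlier ones. Section 4 concludes.

## 2. Motivation and Algorithm

Write $H_k=H(t_k)$. The method of [2] uses the directions

$$d_0=-H_0,\qquad d_k=-H_k+\big[(1-\varphi_k)\beta_k^1+\varphi_k\beta_k^2\big]d_{k-1}\quad(k\ge1), \tag{3}$$

where $\mu>1$ and

$$\beta_k^1=\frac{H_k^Tw_{k-1}}{\max\{\|H_{k-1}\|^2,\ \mu\|d_{k-1}\|\|w_{k-1}\|\}},\qquad 
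\beta_k^2=\frac{\|H_k\|^2}{\mu(\|d_{k-1}\|^2+\|H_k\|^2)}. \tag{4}$$

Here $w_{k-1}=H_k-H_{k-1}+\|H_{k-1}\|s_{k-1}$, with $s_{k-1}$ defined in Algorithm 1 below. In [2], the weight $\varphi_k$ is computed from a conjugacy condition and truncated to $[0,1]$. We allow any $\varphi_k\in[0,1]$.

The step size $\alpha_k$ is the largest $\alpha\in\{a,a\rho,a\rho^2,\dots\}$ for which

$$-H(t_k+\alpha d_k)^Td_k\ \ge\ \sigma\alpha\|d_k\|^2\,\frac{\|H(t_k+\alpha d_k)\|}{\max\{\|H(t_k+\alpha d_k)\|,\nu\}}. \tag{5}$$

Let $P_{\mathscr C}$ be the Euclidean projection onto $\mathscr C$. Since it is nonexpansive and fixes $\mathscr C$ pointwise,

$$\|P_{\mathscr C}[x]-y\|\le\|x-y\|\qquad(x\in\mathbb R^n,\ y\in\mathscr C). \tag{6}$$

**Algorithm 1** (Fang, Wang, and Ding [2]).

- *Step 0.* Take $t_0\in\mathscr C$, $\varepsilon\ge0$, $\sigma,\rho\in(0,1)$, $m\in(0,2)$, $a>0$, $\mu>1$, $\nu\ge1$, and $k=0$.
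- *Step 1.* If $\|H_k\|\le\varepsilon$, return $t_k$.
- *Step 2.* Obtain $d_k$ from (3) and $\alpha_k$ from (5). Put $s_k=\alpha_kd_k$ and $r_k=t_k+s_k$.
- *Step 3.* If $\|H(r_k)\|\le\varepsilon$, return $r_k$. Otherwise, make the *projection step*
$$t_{k+1}=P_{\mathscr C}[t_k-m\delta_ku_k],\qquad u_k=\frac{H(r_k)}{\|H(r_k)\|},\quad \delta_k=u_k^T(t_k-r_k).$$
- *Step 4.* Increase $k$ by one and repeat from Step 1.

The vector $\delta_ku_k$ is written $\xi_kH(r_k)$ in [2]. We admit $\varepsilon=0$ as well as $\varepsilon>0$, so that infinite runs can occur. The stopping tests ensure that all denominators above are positive.

The idea is to regard $d_k$ as an approximation of $-H_k$ with relative error less than one. (Relative errors are familiar from inexact proximal methods [10].) The usual descent condition compares $-H_k^Td_k$ with $\|H_k\|^2$, and a trust region bound is then needed to reach the term $\|d_k\|^2$ in (5). Squaring the relative error bound compares $-H_k^Td_k$ with $\|d_k\|^2$ at once. As a result, one fixed trial step passes (5) at every iteration.

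## 3. Convergence Analysis

Besides (2), we use the two assumptions of [2]:

**(H1)** Problem (1) has a solution $t^*$.

**(H2)** For some $L>0$, $\|H(x)-H(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

Fix a trial step $\bar\alpha=a\rho^j$ with $(L+\sigma)\bar\alpha\le\frac12$, and put $c=(1-1/\mu)\bar\alpha>0$.

**Lemma 1.** *Under (H2), whenever Algorithm 1 reaches Step 2, the line search terminates and $\|s_k\|\ge c\|H_k\|$.*

*Proof.* In (4), use $|H_k^Tw_{k-1}|\le\|H_k\|\|w_{k-1}\|$ for $\beta_k^1$ and $\|H_k\|\|d_{k-1}\|\le\|d_{k-1}\|^2+\|H_k\|^2$ for $\beta_k^2$. This gives $|\beta_k^i|\,\|d_{k-1}\|\le\|H_k\|/\mu$ for $i=1,2$. The bound passes to convex combinations, so

$$\|d_k+H_k\|\le\|H_k\|/\mu, \tag{7}$$

which is trivially true for $k=0$ too. In particular, $\|d_k+H_k\|^2\le\|H_k\|^2$, that is, $-H_k^Td_k\ge\frac12\|d_k\|^2$. By (H2),

$$-H(t_k+\bar\alpha d_k)^Td_k\ \ge\ \big(\tfrac12-L\bar\alpha\big)\|d_k\|^2\ \ge\ \sigma\bar\alpha\|d_k\|^2 .$$

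The fraction in (5) is at most one, so $\bar\alpha$ passes the test. Thus $\alpha_k$ exists and $\alpha_k\ge\bar\alpha$. Since (7) also gives $\|d_k\|\ge(1-1/\mu)\|H_k\|$, the lemma follows. □

**Theorem 1.** *Let $H$ be monotone and let (H1) and (H2) hold. Then Algorithm 1 is well defined, and either it stops after finitely many iterations or*

$$\lim_{k\to\infty}\|H_k\|=0 .$$

*Proof.* Consider any projection step. By (H2) and Lemma 1,

$$\|H(r_k)\|\le\|H_k\|+L\|s_k\|\le K\|s_k\|,\qquad K=L+1/c.$$

The function $\psi(x)=\sigma x^2/(\nu+Kx)$ is positive and increasing for $x>0$. Multiplying (5) at $\alpha=\alpha_k$ by $\alpha_k/\|H(r_k)\|$, we therefore get

$$\delta_k\ \ge\ \frac{\sigma\|s_k\|^2}{\max\{\|H(r_k)\|,\nu\}}\ \ge\ \psi(\|s_k\|)\ \ge\ \psi(c\|H_k\|)>0. \tag{8}$$

Since $H(t^*)=0$, monotonicity gives $u_k^T(r_k-t^*)\ge0$, that is, $u_k^T(t_k-t^*)\ge\delta_k$. Hence, by (6) and $\|u_k\|=1$,

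$$\|t_{k+1}-t^*\|^2\le\|t_k-t^*-m\delta_ku_k\|^2\le\|t_k-t^*\|^2-m(2-m)\delta_k^2. \tag{9}$$

Summing (9) over all projection steps and using (8) yields

$$m(2-m)\sum_k\psi(c\|H_k\|)^2\le\|t_0-t^*\|^2. \tag{10}$$

For any $\eta>0$, each index with $\|H_k\|\ge\eta$ contributes at least $\psi(c\eta)^2>0$ to the sum, so there are only finitely many such indices. On an infinite run, this says that $\|H_k\|\to0$. □

**Remark 1** (further consequences). Keep the assumptions of Theorem 1. If $\varepsilon>0$, every projection step has $\|H_k\|>\varepsilon$. By (10), the algorithm then stops after at most

$$\frac{\|t_0-t^*\|^2}{m(2-m)}\left(\frac{\nu+(1+cL)\varepsilon}{\sigma c^2\varepsilon^2}\right)^2$$

projection steps.

If the run is infinite, the closing argument of [1] gives convergence of the iterates. Indeed, by (9), the sequence $\{t_k\}\subseteq\mathscr C$ is bounded and so has a cluster point, which solves (1) by Theorem 1 and continuity. Taking this point as $t^*$ in (9) shows that the whole sequence converges to it.

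**Remark 2** (comparison). The shortest earlier route that we know is the Lipschitz argument represented by [8, Theorem 2]. The table lists the ingredients of that argument, of the original proof, and of the proof above. The cluster point argument in [7] has the same entries as the original proof.

| Ingredient | Original proof [2] | Lipschitz argument [8] | This paper |
|---|---|---|---|
| A descent estimate for $d_k$ | yes | yes | yes |
| Projection inequality, telescoped | yes | yes | yes |
| Upper bound on the norm of $d_k$ | yes | yes | no |
| Boundedness of the generated sequences | yes | yes | no |
| Intermediate limit $\alpha_kd_k\to0$ | yes | yes | no |
| Analysis of the rejected step $\alpha_k/\rho$ | yes | yes | no |
| Convergent subsequences | yes | no | no |

In [8], the two boundedness ingredients are what permit the passage from $\alpha_k\|d_k\|\to0$ to $\alpha_k\|d_k\|^2\to0$.

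The proof above also settles two details in [2]. The distance estimate [2, (40)] is written for $m=1$, whereas (9) covers every $m\in(0,2)$. In [2, (43)], the fraction in (5) is treated as a constant although it depends on $k$, whereas (8) accounts for this dependence.

## 4. Conclusion

For a solvable Lipschitz monotone equation, the convergence of the method of Fang, Wang, and Ding follows from the relative error bound (7) and the projection inequality (9). The conjugate gradient formulas enter only through (7), so the proof covers any directions that satisfy this bound with $\mu>1$. Lemma 1 and Theorem 1 use no compactness, and so they hold with the same proofs in any real Hilbert space.
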